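\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\osc}{osc}

\title[Entropic Mirror Descent with Arbitrary Step Size Rules]{The Best Possible Convergence Rate for Entropic Mirror Descent with Arbitrary Step Size Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Entropic mirror descent minimizes an $M$-Lipschitz convex function on the simplex in $\mathbb{R}^n$ with error $O(M\sqrt{\log n/N})$, provided that the number of iterations $N$ is known in advance. We prove that no step size rule attains this rate for all $N$ simultaneously. The rule may be adaptive and randomized, may use exact line search for free, and may output any point of the simplex. The best bound of the form $R/\sqrt N$ that can hold for all $N\leq T$ has $R\asymp M\sqrt{\log n\,\log T}$, for every $T$ from polylogarithmic in $n$ to exponential in a power of $n$. In particular, if such a bound holds for all $N$, then $R/M$ is at least a power of the dimension. These results follow from an inequality that characterizes, up to an absolute constant, the iteration counts with which one rule can reach a range of accuracies. We also show that the factor $\log N$ in the classical bound for steps proportional to $1/\sqrt{k}$ is attained, and that no weighting of the iterates removes it.
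\end{abstract}

\maketitle

\section{Introduction}

The mirror descent method \cite{NY,BT} replaces the Euclidean distance in the subgradient method by a Bregman divergence. Its principal example is the entropy on the simplex in $\mathbb{R}^n$. There, $N$ iterations with a suitable constant step give the error $M\sqrt{2\log n/N}$ for an $M$-Lipschitz convex function. This step depends on $N$. When $N$ is unknown, one usually takes steps proportional to $1/\sqrt{k}$, and the standard analysis then loses a factor $\log N$.

Zhu, Zhang and Xia \cite{ZZX} showed that a family of weighted averages avoids this loss for the projected subgradient method on a bounded set; sharp constants are given in \cite{ZZX2}. Alkousa, Stonyakin, Abdo and Alcheikh \cite{ASAA} carried the weighting over to mirror descent and obtained the rate $O(N^{-1/2})$ with time-varying steps. They also raised the problem of finding adaptive steps with the same guarantee. Their condition (3.3) requires the divergence $V_\psi(x^*,x)$ to be bounded in $x$. For the entropy this divergence is always unbounded. This leaves open whether some choice of steps and weights gives the principal example its fixed-horizon rate at every iteration.

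For online learning, Orabona and P\'al \cite{OP} showed that entropic mirror descent with decreasing steps can have linear regret. Dual averaging \cite{Nesterov} and stabilized mirror descent \cite{FHPF} avoid the problem by changing the update. In such examples the loss changes from round to round, and they give no lower bound for the minimization of one convex function. For one function, logarithmic losses are known for the last iterate of the Euclidean method with steps fixed in advance \cite{HLR,ZG,KS}. On a bounded set those losses disappear after averaging. A tight logarithmic factor for a different geometry, that of logarithmic barriers, is proved in \cite{DMT}.

We show that for the entropy the loss cannot be avoided, and we find its order. Let $N(\varepsilon)$ be the number of iterations that a given rule needs to guarantee the error $M\varepsilon$. For one prescribed accuracy, $O(\varepsilon^{-2}\log n)$ iterations suffice. Our main result, Theorem \ref{thm_main}, says that different accuracies have to share a bounded budget. For large $J$ and $n\geq J^{26}$, every rule satisfies
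\begin{equation}\label{eq_intro}
\sum_{300\log_2 J\,\leq\, j\,\leq\, J}\frac{4^j\log n}{N(2^{-j})}\leq C
\end{equation}
with an absolute constant $C$. Conversely, any iteration counts for which the sum is at most $1/2$ are attained by non-increasing steps fixed in advance. Thus, in this range, adaptivity, randomization, line search and the choice of the output can together save only a constant factor. It follows that a guarantee $RM/\sqrt N$ for all $N$ forces $R\geq c\,n^{1/54}$, whereas dual averaging with the same entropy has $R=O(\sqrt{\log n})$.

The proof uses the tendency of multiplicative updates to drift toward the boundary, which Bailey and Piliouras \cite{BP} established for zero-sum games. We construct a single convex function that causes such a drift for every sequence of steps, at $J$ scales at once, in dimension polynomial in $J$. One of its ingredients is the maximum of coordinates from the classical lower bounds \cite{NY}. The drift suppresses the coordinates that may carry the solution, so progress at a coarse accuracy delays progress at all finer ones. A summation of Hardy type then gives \eqref{eq_intro}.

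There are four further sections. Sect.~\ref{sect_basics} defines the method and the class of rules. Sect.~\ref{sect_aux} constructs an auxiliary function for the subgradient method, and Sect.~\ref{sect_simplex} transfers it to the simplex. Sect.~\ref{sect_main} contains the main theorem and its consequences for particular rates and step sizes.

\section{Fundamentals}\label{sect_basics}

Let $\Delta_n=\{x\in\mathbb{R}^n_+:\sum_i x_i=1\}$. We consider the problem
\begin{equation}\label{eq_problem}
f^*=\min_{x\in\Delta_n}f(x),
\end{equation}
where $f$ is convex and is given together with a fixed selection of subgradients $\nabla f(x)$ such that $\|\nabla f(x)\|_\infty\leq M$. We denote this class of problems by $\mathcal F(n,M)$.

The prox-function $\psi(x)=\sum_i x_i\log x_i$ is $1$-strongly convex with respect to $\|\cdot\|_1$, and its Bregman divergence is $V_\psi(y,x)=\sum_i y_i\log(y_i/x_i)$. For the uniform point $x^1$ and every $y\in\Delta_n$,
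\[
V_\psi(y,x^1)\leq\theta:=\log n .
\]
The mirror step of size $\gamma\geq0$ from $x$ minimizes $\gamma\langle\nabla f(x),y\rangle+V_\psi(y,x)$ over $y\in\Delta_n$. Its result is the point $x(\gamma)$ with
\[
x(\gamma)_i=\frac{x_i\,e^{-\gamma\nabla_if(x)}}{\sum_{s}x_s\,e^{-\gamma\nabla_sf(x)}} .
\]

\begin{algorithm}[ht]
\caption{Entropic mirror descent with an arbitrary rule.}\label{alg_md}
\begin{algorithmic}[1]
\REQUIRE $n$, $M$, a random seed, $x^1=(1/n,\ldots,1/n)$.
\FOR{$k=1,2,\ldots$}
\STATE Observe $f$ and $\nabla f$ on the whole curve $\{x^k(\gamma):\gamma\geq0\}$.
\STATE Choose a step size $\gamma_k\geq0$ and an output $\hat x^k\in\Delta_n$.
\STATE $x^{k+1}=x^k(\gamma_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{rule} is any measurable way of making the choices in line 3 from $n$, $M$, the seed and the observations made so far. This includes all schedules fixed in advance, normalized steps such as \cite[(6.1)]{ASAA}, scalar AdaGrad steps, and line searches. For a given rule, put
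\begin{gather*}
\Err(N)=\sup_{f\in\mathcal F(n,M)}\mathbb{E}\left[f(\hat x^N)-f^*\right],\\
N(\varepsilon)=\min\{N\geq1:\Err(N)\leq M\varepsilon\},
\end{gather*}
where $\min\emptyset=\infty$. Multiplying $f$ by a constant and dividing the steps by it preserves the iterates. Hence in the proofs we may give $M$ any convenient value.

All our upper bounds come from the following classical estimate.

\begin{lemma}[\cite{BT}]\label{lem_classical}
Let $f\in\mathcal F(n,M)$, $\tau_N=\sum_{k\leq N}\gamma_k>0$ and $\tilde x^N=\tau_N^{-1}\sum_{k\leq N}\gamma_kx^k$. Then
\begin{equation}\label{eq_classical}
f(\tilde x^N)-f^*\leq\frac{1}{\tau_N}\Big(\theta+\frac{M^2}{2}\sum_{k=1}^N\gamma_k^2\Big).
\end{equation}
\end{lemma}

Throughout, $J$ is an integer that is at least a sufficiently large absolute constant $J_0$. The constants in $O(\cdot)$ and $\asymp$ are absolute, and $t_+=\max\{t,0\}$. No attempt is made to optimize constants or powers of $J$.

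\section{Subgradient method for an auxiliary problem}\label{sect_aux}

For a convex function $\Phi$ with $\Phi(0)=0$, let
\[
D(v)=\langle\nabla\Phi(v),v\rangle-\Phi(v)\geq0 .
\]
This is the amount by which the tangent plane at $v$ underestimates $\Phi$ at the origin. The next lemma gives a function on which every long run of the subgradient method makes $D$, on average, at least a constant multiple of the mean step size. The statement uses one potential $\Pi_\eta$ for each scale $\eta$.

\begin{lemma}\label{lem_aux}
Let $p=2(J^{24}+1)$. There are a convex function $\Phi:[-1,1]^p\to[0,\infty)$ with $\Phi(0)=0$ and a selection of subgradients with
\[
\|\nabla\Phi(v)\|_1\leq150,\qquad|\nabla_1\Phi(v)|\geq1,
\]
that have the following property. For every $\eta\in[4^{-J},1]$ there is a function $\Pi_\eta:\mathbb{R}^p\to\mathbb{R}$, Lipschitz with constant $\eta J^9$ with respect to $\|\cdot\|_1$, such that
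\begin{equation}\label{eq_aux}
\Pi_\eta\big(v-\gamma\nabla\Phi(v)\big)-\Pi_\eta(v)+92\,\gamma D(v)\geq\eta\gamma-20\eta^2
\end{equation}
for all $v\in[-1,1]^p$ and all $\gamma\geq0$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (the function).} Put $K=J^{17}$, $d=J^{23}$ and $\zeta=K/d=J^{-6}$. Let $y$ be a scalar variable, and let the coordinates of $z\in\mathbb{R}^{Jd}$ be split into groups $I_1,\ldots,I_J$ of size $d$. For $\beta\in\{1,J^{-2}\}$ set
\[
b_l=\beta J^{-4l}\ \ (0\leq l<J),\qquad r_l=J^2b_{l-1}\ \ (1\leq l<J),\qquad b_J=r_J=0 .
\]
With $\mathcal G=\{g\in\mathbb{R}^{Jd}:0\leq g_i\leq1/K,\ \sum_ig_i\leq70\}$, define
\begin{align*}
\Phi_\beta(y,z)=|y|^{1+1/J}&+\max_{1\leq l\leq J}\ \max_{i\in I_l}\Big\{z_i+\Big(2-\frac lJ\Big)|y|-b_l\Big\}\\
&+\max_{g\in\mathcal G}\Big\{-\langle g,z\rangle-\frac K2\sum_{l=1}^Jr_l\sum_{i\in I_l}g_i^2\Big\}.
\end{align*}
Informally, $|y|$ records the current step size. The second term uses it to select a group and pushes one coordinate of that group down. The third term slowly pushes the coordinates back, and it is quadratic at the scale of the selected group.

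The function $\Phi_\beta$ is convex and vanishes at the origin. Taking $l=J$, and $g=1/d$ on $I_J$ and zero elsewhere, shows that $\Phi_\beta\geq0$. At each point fix maximizers $l^*$, $i^*$, $g$ and a sign $\sigma\in\{\pm1\}$ with $\sigma y=|y|$. They give the subgradient $(\sigma\rho,\ e_{i^*}-g)$, where
\[
\rho=(1+1/J)|y|^{1/J}+2-l^*/J\in[1,4].
\]
Its $\ell_1$-norm is at most $75$, and the corresponding value of $D$ is
\begin{equation}\label{eq_D}
D=\frac{|y|^{1+1/J}}{J}+b_{l^*}+\frac K2\sum_{l=1}^Jr_l\sum_{i\in I_l}g_i^2 .
\end{equation}
Let $\Phi$ be the sum of the two functions $\Phi_\beta$ on disjoint sets of variables, with one of the variables $y$ listed first. The two values of $D$ add up.

\medskip\noindent
\textbf{Step 2 (normalization).} Given $\eta$, there are $\beta$ and $1\leq l<J$ with $J^2b_l\leq\eta\leq b_{l-1}$. We fix them and prove \eqref{eq_aux} for this $\Phi_\beta$ alone, which suffices. Divide $y,z,\gamma,D$ and all the numbers $b_{l'},r_{l'}$ by $\eta$, keeping the same letters. This does not change $l^*,i^*,g,\rho$. Writing $r=r_l$ and $\kappa=Kr$, we now have
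\begin{equation}\label{eq_scales}
b_l\leq J^{-2},\qquad b_{l-1}\geq1,\qquad J^2\leq r\leq J^4 .
\end{equation}
Since $\eta^{1/J}\geq1/4$, formula \eqref{eq_D} gives
\begin{equation}\label{eq_Dlow}
D\geq b_{l^*},\qquad D\geq\frac\kappa2\sum_{i\in I_l}g_i^2,\qquad D\geq\frac{|y|}{4J}\ \text{ if }|y|\geq1 .
\end{equation}
Let $\delta Q$ denote the change of a quantity $Q$ in one step. We shall find a $J^9$-Lipschitz function $\Pi$ with
\begin{equation}\label{eq_goal}
S:=\delta\Pi+92\gamma D\geq\gamma-20 .
\end{equation}
Then $\Pi_\eta(v)=\eta^2\Pi(v/\eta)$ satisfies \eqref{eq_aux}.

Put $t_i=(-z_i)_+$, and let $\nu\geq0$ be a Lagrange multiplier of the constraint $\sum_ig_i\leq70$. The optimality conditions for $g$ give
\begin{equation}\label{eq_kkt}
\begin{gathered}
\nu>0\ \Longrightarrow\ \textstyle\sum_ig_i=70,\qquad g_i>0\ \Longrightarrow\ z_i\leq-\nu,\\
g_i=\min\{r,(t_i-\nu)_+\}/\kappa\quad(i\in I_l).
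\end{gathered}
\end{equation}
We split the change of $z$ into two moves. The \emph{upward move} adds $\gamma g$. The \emph{downward move} then subtracts $\gamma e_{i^*}$.

\medskip\noindent
\textbf{Step 3 (long steps and positive coordinates).} Let $P_h=(|y|-h)_+$. Since $1\leq\rho\leq4$,
\begin{equation}\label{eq_hinge}
\delta P_h\geq-4\gamma\ \text{ always},\qquad\delta P_h\geq(\gamma-2h)_+\ \text{ if }|y|\leq h .
\end{equation}
Suppose that $w\geq1$ and $h\geq20Jw$. If $|y|>h$, then $D\geq5w$ by \eqref{eq_Dlow}. Hence $w\,\delta P_h+\gamma D$ is always non-negative, and it is at least $w\gamma/2$ when $\gamma\geq4h$. Define
\[
Q_1=1440\,P_{J^2/8}+700J^8P_{J^{10}}-5J^8\sum_i(z_i-\zeta)_+ .
\]
The upward move affects only non-positive coordinates, each by at most $\gamma/K$. For $\gamma<4J^{10}$ it therefore leaves the last term unchanged. For $\gamma\geq4J^{10}$ it lowers that term by at most $350J^8\gamma$, which the estimate for the second term compensates. The downward move does not lower the last term, and raises it by at least $5J^8\min\{\gamma,\zeta\}$ if $z_{i^*}\geq2\zeta$. Thus
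\begin{equation}\label{eq_Q1}
\delta Q_1+2\gamma D\geq
\begin{cases}
0&\text{always},\\
720\gamma&\text{if }\gamma\geq J^2/2,\\
10\gamma&\text{if }\gamma<J^2/2\text{ and }z_{i^*}\geq2\zeta .
\end{cases}
\end{equation}

\medskip\noindent
\textbf{Step 4 (negative coordinates).} Let $Q_2=-\sum_i(t_i-\zeta/2)_+$. The downward move lowers $Q_2$ by at most $\gamma$, and the upward move does not lower it. If $\nu>\zeta$ and $\gamma<J^2/2$, then $\gamma/K\leq\zeta/2$, and by \eqref{eq_kkt} the upward move raises $Q_2$ by exactly $70\gamma$. Thus
\begin{equation}\label{eq_Q2}
\delta Q_2\geq-\gamma\ \text{ always},\qquad\delta Q_2\geq69\gamma\ \text{ if }\nu>\zeta\text{ and }\gamma<J^2/2 .
\end{equation}

\medskip\noindent
\textbf{Step 5 (the group $I_l$).} Define
\[
X=\sum_{i\in I_l}\min\{t_i,r\},\qquad Y=\sum_{i\in I_l}\big(\min\{t_i,r\}-1\big)_+,
\]
and $Q_3=Y-(X-4\kappa)_+$. The upward move lowers $X$ by some $\xi\geq0$ and lowers $Y$ by at most $\xi$. By \eqref{eq_kkt}, $\xi\leq\gamma\min\{70,X/\kappa\}$. The downward move does not lower $Y$ and raises $X$ by at most $\gamma$. If $\gamma<J^2/2$ and $X\geq5\kappa$, then $X-\xi\geq4\kappa$, so the upward move does not lower $Q_3$. If $X<5\kappa$, then $\xi\leq5\gamma$. Hence
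\begin{equation}\label{eq_Q3a}
\delta Q_3\geq-71\gamma\ \text{ always},\qquad\delta Q_3\geq-6\gamma\ \text{ if }\gamma<J^2/2 .
\end{equation}

For the rest of this step assume that $\gamma<J^2/2$ and $\nu\leq\zeta$. If $i\in I_l$ and $t_i>1$, then $g_i\geq1/(2\kappa)$, so $g_i\leq2\kappa g_i^2$. By \eqref{eq_Dlow}, these $g_i$ sum to at most $4D$. In particular, the upward move lowers $Y$ by at most $4\gamma D$. Each $i\in I_l$ with $t_i\leq1$ contributes exactly $\gamma g_i$ to $\xi$, because $\gamma g_i\leq t_i\leq r$. Moreover,
\[
\sum_{i\in I_l}g_i\geq\frac{X-d\nu}{\kappa}\geq\frac X\kappa-1 .
\]
Therefore $\xi\geq\gamma(X/\kappa-1-4D)$, and
\[
\delta X\leq-\gamma(X/\kappa-2)+4\gamma D .
\]
If $X<2\kappa$, the term $(X-4\kappa)_+$ vanishes before and after the step. If $X\geq2\kappa$, its change is at most $4\gamma D$. If $X\geq5\kappa$, its change is at most $4\gamma D-3\gamma$.

Next, if $X<5\kappa$, some $i\in I_l$ has $\min\{t_i,r\}<5\kappa/d=5r\zeta$. By \eqref{eq_scales},
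\begin{equation}\label{eq_top}
X<5\kappa\quad\Longrightarrow\quad\max_{i\in I_l}z_i\geq-5J^{-2}.
\end{equation}
Suppose that $X<5\kappa$, $l^*=l$ and $z_{i^*}<2\zeta$. By \eqref{eq_top}, the coordinate $i^*$ lies in $[-1,1]$ after the upward move. Since $\gamma+1\leq r$, the downward move then raises $Y$ by at least $\gamma-2$. Altogether, for $\gamma<J^2/2$ and $\nu\leq\zeta$,
\begin{equation}\label{eq_Q3b}
\delta Q_3+8\gamma D\geq
\begin{cases}
0&\text{always},\\
3\gamma&\text{if }X\geq5\kappa,\\
\gamma-2&\text{if }X<5\kappa,\ l^*=l\text{ and }z_{i^*}<2\zeta .
\end{cases}
\end{equation}

\medskip\noindent
\textbf{Step 6 (conclusion).} The function $\Pi=Q_1+Q_2+10Q_3+2P_1$ is $J^9$-Lipschitz. We check \eqref{eq_goal} in four cases, using \eqref{eq_hinge}--\eqref{eq_Q3b}.

If $\gamma\geq J^2/2$, then $S\geq(720-1-710-8)\gamma=\gamma$.

If $\gamma<J^2/2$ and $\nu>\zeta$, then $S\geq(69-60-8)\gamma=\gamma$.

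If $\gamma<J^2/2$, $\nu\leq\zeta$ and $|y|\leq1$, then $S\geq-\gamma+2(\gamma-2)=\gamma-4$.

Finally, let $\gamma<J^2/2$, $\nu\leq\zeta$ and $|y|>1$. Then
\[
S\geq-9\gamma+(\delta Q_1+2\gamma D)+10(\delta Q_3+8\gamma D)+10\gamma D .
\]
The last three terms are non-negative, so it suffices that one of them is at least $10\gamma-20$. The first is if $z_{i^*}\geq2\zeta$. The second is if $X\geq5\kappa$. The third is if $l^*<l$, since then $D\geq b_{l-1}\geq1$. There remains the case $z_{i^*}<2\zeta$, $X<5\kappa$, $l^*\geq l$. If $l^*>l$, then the maximality of $(l^*,i^*)$ and \eqref{eq_top} would give
\[
z_{i^*}\geq\max_{i\in I_l}z_i+\frac{|y|}J-b_l\geq\frac1J-\frac6{J^2}>2\zeta .
\]
So $l^*=l$, and the last line of \eqref{eq_Q3b} applies.
\end{proof}

\section{Mirror descent method for hard problems on the simplex}\label{sect_simplex}

\subsection{A block of coordinates with growing weight}

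Let $m$ be the power of two with $p<m\leq2p$, so that $J^{24}\leq m\leq J^{25}$. Let $H$ consist of $p$ distinct non-constant rows of the Sylvester--Hadamard matrix of order $m$. Its entries are $\pm1$, $H\mathbf 1=0$ and $HH^\top=mI$. For $u\in\Delta_m$ we have $Hu\in[-1,1]^p$. With $\bar u=\mathbf 1/m$, put
\begin{gather*}
\varphi(u)=\Phi(Hu)+\tfrac14\|u-\bar u\|_2^2,\qquad E(u)=D(Hu)+\tfrac14\|u-\bar u\|_2^2,\\
a(u)=H^\top\nabla\Phi(Hu)+\tfrac12(u-\bar u)-E(u)\mathbf 1 .
\end{gather*}
On $\Delta_m$, the linear function $\langle a(u),\cdot\rangle$ is a tangent plane of $\varphi$ at $u$. Hence
\[
G(w)=\|w\|_1\,\varphi\big(w/\|w\|_1\big),\qquad G(0)=0,
\]
is a non-negative convex function on $\mathbb{R}^m_+$. We select the subgradient $a(w/\|w\|_1)$ at $w\neq0$, and $0$ at the origin. Since $D\leq150$,
\begin{equation}\label{eq_a}
\begin{gathered}
\|a(u)\|_\infty\leq M_0:=301,\qquad\frac1m\sum_ia_i(u)=-E(u),\\
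\frac1mHa(u)=\nabla\Phi(Hu)+\frac{Hu}{2m}.
\end{gathered}
\end{equation}

Put $A=15040$. We call a finite sequence $(\lambda_k)$ \emph{admissible with $q$ pieces} if its values lie in $\{0\}\cup[4^{-J},J^{-280}]$ and its indices split into at most $q$ intervals on each of which it is constant.

\begin{lemma}\label{lem_growth}
Let $\gamma_1,\ldots,\gamma_N\geq0$ be arbitrary. Define $w^1=\mathbf 1\in\mathbb{R}^m$ and
\[
u^k=w^k/\|w^k\|_1,\qquad w_i^{k+1}=w_i^k\,e^{-\gamma_ka_i(u^k)},\qquad Z=\|w^{N+1}\|_1 .
\]
Then, for every admissible sequence with $m$ pieces,
\[
\frac12\log Z\geq\sum_{k=1}^N\big(\lambda_k\gamma_k-A\lambda_k^2\big).
\]
\end{lemma}

\begin{proof}
Let $L=\sum_k\gamma_kE(u^k)\geq0$. By \eqref{eq_a}, $L$ is the mean of the numbers $\log w_i^{N+1}$. Jensen's inequality gives
\begin{equation}\label{eq_jensen}
\log Z\geq L+\log m\geq L+1 .
\end{equation}

Write $\osc$ for the difference between the largest and the smallest coordinate of a vector. Put $\omega_k=\osc(\log w^k)$ and $h=m^{-3}$. Call step $k$ \emph{regular} if $\omega_k\leq h$ and $\gamma_k\leq4h$. We first bound the sum $\tau'$ of the sizes of the irregular steps.

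By \eqref{eq_a}, the first coordinate of $Ha(u)/m$ has absolute value at least $1/2$. The first row of $H$ has equally many entries $1$ and $-1$, so $1\leq\osc a(u)\leq2M_0$. Consequently,
\[
\omega_{k+1}\geq\gamma_k-\omega_k,\qquad\omega_{k+1}\geq\omega_k-2M_0\gamma_k .
\]
If $\omega_k\leq h$, the quantity $(\omega-h)_+$ does not decrease in step $k$, and it increases by at least $\gamma_k/2$ when $\gamma_k>4h$. If $\omega_k>h$, it decreases by at most $2M_0\gamma_k$. In the latter case $\osc u^k\geq(1-e^{-h})/m\geq h/(2m)$, so $E(u^k)\geq h^2/(32m^2)$. Summation over $k$ gives
\[
\tau'\leq2\omega_{N+1}+32(4M_0+1)\,m^8L .
\]
Also $\omega_{N+1}\leq m(\max_i\log w_i^{N+1}-L)\leq m\log Z$. Hence
\begin{equation}\label{eq_irregular}
\tau'=O(m^8\log Z).
\end{equation}

Now let $v^k=Hu^k$. For $0\leq s\leq\gamma_k$, let $u(s)\in\Delta_m$ have coordinates proportional to $u_i^ke^{-sa_i}$, where $a=a(u^k)$. For a row $\chi$ of $H$, the derivative of $\langle\chi,u(s)\rangle$ is minus the covariance of $\chi$ and $a$ under $u(s)$. This covariance is always $O(1)$. In a regular step $\osc(\log u(s))=O(h)$, so $\|u(s)-\bar u\|_1=O(h)$ and $\|v^k\|_\infty=O(h)$. The covariance is then $\langle\chi,a\rangle/m+O(h)$. By \eqref{eq_a},
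\begin{equation}\label{eq_perturb}
\big\|v^{k+1}-v^k+\gamma_k\nabla\Phi(v^k)\big\|_1=
\begin{cases}
O(mh\gamma_k)&\text{if step $k$ is regular},\\
O(m\gamma_k)&\text{otherwise}.
\end{cases}
\end{equation}

Put $\eta_k=376\lambda_k\leq m^{-11}$ and $\Pi_0=0$. Apply \eqref{eq_aux} with $\eta=\eta_k$ at $v^k$, and use \eqref{eq_perturb} together with the Lipschitz constant $\eta_kJ^9\leq\eta_km$. After summation,
\begin{multline*}
\sum_k\big(\Pi_{\eta_k}(v^{k+1})-\Pi_{\eta_k}(v^k)\big)+92L\\
\geq\big(1-O(m^2h)\big)\sum_k\eta_k\gamma_k-20\sum_k\eta_k^2-O(m^{-9}\tau').
\end{multline*}
The first sum telescopes on each of at most $m$ intervals, and each interval contributes at most $2m^{-9}$. So this sum is at most $1$. For large $J$ the term $O(m^2h)$ is at most $1/2$, and by \eqref{eq_irregular} the term $O(m^{-9}\tau')$ is at most $\log Z$. With \eqref{eq_jensen} we obtain
\[
94\log Z\geq\sum_k\big(\eta_k\gamma_k/2-20\eta_k^2\big).
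\]
Division by $188$ completes the proof.
\end{proof}

\subsection{Problems that the method cannot distinguish}

Let $n\geq J^{26}$, $\mu=1/(4J)$, and let $\mathcal E\subset[2^{-J},J^{-290}]$ have at most $J$ elements. Among the coordinates of $x\in\Delta_n$, reserve a block $x_B$ of size $m$, and two further coordinates $x_{\varepsilon,+}$, $x_{\varepsilon,-}$ for each $\varepsilon\in\mathcal E$. At least $n/2$ coordinates remain unused. Define
\[
f_0(x)=G(x_B)+\sum_{\varepsilon\in\mathcal E}\varepsilon\big(|x_{\varepsilon,+}-\mu|+|x_{\varepsilon,-}-\mu|\big).
\]
Let $f_{\varepsilon,+}$ be obtained from $f_0$ by replacing the single term $|x_{\varepsilon,+}-\mu|$ by $\mu-x_{\varepsilon,+}$, and define $f_{\varepsilon,-}$ likewise. Subgradients are selected term by term, in the same way for all these functions. All of them belong to $\mathcal F(n,M_0)$.

Run a rule on $f_0$. We say that $\varepsilon$ is \emph{reached after $k$ steps} if some point of the curve $\{x^{k+1}(\gamma):\gamma\geq0\}$ has $x_{\varepsilon,+}\geq\mu$ or $x_{\varepsilon,-}\geq\mu$. Recall that $\tau_k=\gamma_1+\dots+\gamma_k$.

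\begin{lemma}\label{lem_reach}
Let $M=M_0$ and $\varepsilon\in\mathcal E$.
\begin{enumerate}
\item[(a)] If $\pi$ is the probability that $\varepsilon$ is not reached after $k$ steps for any $k<N$, then $\Err(N)\geq\pi\varepsilon/2$.
\item[(b)] If $\varepsilon$ is reached after $k$ steps, then every admissible sequence with $2J$ pieces satisfies
\begin{equation}\label{eq_reach}
\varepsilon\tau_k\geq\frac\theta4+\sum_{s=1}^k\big(\lambda_s\gamma_s-A\lambda_s^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the event in question, $f_0$, $f_{\varepsilon,+}$ and $f_{\varepsilon,-}$ have the same values and subgradients on the first $N$ curves. By induction, the three runs with the same seed coincide and produce the same output $\hat x^N$. Since $G\geq0$, we have $f_{\varepsilon,+}+f_{\varepsilon,-}\geq0$ everywhere.

Consider the point with $x_{\varepsilon,+}=1-(2|\mathcal E|-1)\mu\geq1/2+\mu$, with all other coordinates $x_{\varepsilon',\pm}$ equal to $\mu$, and with zeros elsewhere. It shows that $f_{\varepsilon,+}^*\leq-\varepsilon/2$. In the same way $f_{\varepsilon,-}^*\leq-\varepsilon/2$. So on this event the errors of $\hat x^N$ in the two problems add up to at least $\varepsilon$. Taking expectations gives $2\Err(N)\geq\pi\varepsilon$.

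(b) Let $x^{k+1}(\gamma)$ be a point as in the definition. It is the normalization of the vector obtained from $\mathbf 1\in\mathbb{R}^n$ by the multiplicative updates with steps $\gamma_1,\ldots,\gamma_k,\gamma$. In this vector the unused coordinates equal $1$, and the coordinates $(\varepsilon,\pm)$ are at most $e^{\varepsilon(\tau_k+\gamma)}$. The block $B$ evolves as in Lemma \ref{lem_growth}; let $Z$ be its sum. The sum of all coordinates is at least $\max\{n/2,Z\}\geq\sqrt{nZ/2}$. Therefore
\[
\varepsilon(\tau_k+\gamma)\geq\log\mu+\frac12\log\frac n2+\frac12\log Z .
\]
Apply Lemma \ref{lem_growth} to the sequence $\lambda_1,\ldots,\lambda_k,\varepsilon$. The term $\varepsilon\gamma$ cancels, and
\[
\varepsilon\tau_k\geq\frac\theta2-\log(6J)-A\varepsilon^2+\sum_{s=1}^k\big(\lambda_s\gamma_s-A\lambda_s^2\big).
\]
Since $\theta\geq26\log J$, this implies \eqref{eq_reach}.
\end{proof}

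\section{Mirror descent method with arbitrary step size rules}\label{sect_main}

For Algorithm \ref{alg_md} we can now describe the attainable iteration counts.

\begin{theorem}\label{thm_main}
There are absolute constants $C$ and $J_0$ such that the following holds. Let $J\geq J_0$ and $n\geq J^{26}$, and let $\mathcal J$ be the set of integers $j$ with $300\log_2J\leq j\leq J$.
\begin{enumerate}
\item[(a)] Every rule satisfies
\begin{equation}\label{eq_main}
\sum_{j\in\mathcal J}\frac{4^j\log n}{N(2^{-j})}\leq C .
\end{equation}
\item[(b)] Let positive integers $N_j$ satisfy $\sum_{j\in\mathcal J}4^j(\log n)/N_j\leq1/2$. Then there is a non-increasing sequence of steps, fixed in advance, that with the output $\tilde x^N$ gives $N(2^{-j})\leq N_j$ for all $j\in\mathcal J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $M=M_0$, $\varepsilon_j=4M_02^{-j}$ and $\mathcal E=\{\varepsilon_j:j\in\mathcal J\}$. Run the rule on $f_0$. Let $k_j$ be the least number of steps after which $\varepsilon_j$ is reached, with $k_j=\infty$ if there is none. If $N(2^{-j})$ is finite, then Lemma \ref{lem_reach}(a) shows that $k_j<N(2^{-j})$ with probability at least $1/2$. Hence $1/N(2^{-j})\leq2\,\mathbb{E}[1/k_j]$, and it suffices to prove that, for every seed,
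\begin{equation}\label{eq_pathwise}
\sum_{j\in\mathcal J}\frac{\theta}{\varepsilon_j^2k_j}\leq1+384A .
\end{equation}

The indices with $k_j>J\theta/\varepsilon_j^2$ contribute at most $1$ in total, and we discard them. For the other indices, use \eqref{eq_reach} with the constant sequences $0$ and $2\varepsilon_j$. The first gives $\tau_{k_j}\geq\theta/(4\varepsilon_j)$, and in particular $k_j\geq1$. The second gives $\tau_{k_j}\leq4A\varepsilon_jk_j$. Thus
\begin{equation}\label{eq_mean}
\frac{\varepsilon_j}{4J}\leq\frac{\tau_{k_j}}{k_j}\leq4A\varepsilon_j .
\end{equation}
Among the indices with the same value of $\lfloor\log_2k_j\rfloor$, keep only the largest. This reduces the remaining sum by a factor of at most $2\cdot\frac43<3$. Relabel the retained pairs $(\varepsilon_j,k_j)$ by $1,2,\ldots$ so that $k_1<k_2<\cdots$. Then $k_i/k_{i'}\leq2^{1-(i'-i)}$ for $i<i'$. Put
\[
\alpha_i=\frac{\tau_{k_i}}{16Ak_i},\qquad W_q=\sum_{i\leq q}\frac{\tau_{k_i}^2}{k_i},\qquad W_0=0 .
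\]

Fix $q$. For $s\leq k_q$, let $\lambda_s$ be the sum of the $\alpha_i$ with $i\leq q$ and $k_i\geq s$. By \eqref{eq_mean}, this sequence is admissible with $J$ pieces. We have $\sum_s\lambda_s\gamma_s=W_q/(16A)$, and
\begin{align*}
\sum_s\lambda_s^2&=\sum_{i,i'\leq q}\alpha_i\alpha_{i'}\min\{k_i,k_{i'}\}\\
&\leq\Big(1+2\sum_{t\geq1}2^{(1-t)/2}\Big)\sum_{i\leq q}\alpha_i^2k_i\leq\frac{8W_q}{256A^2}.
\end{align*}
Here we used $2\alpha_i\alpha_{i'}k_i\leq\sqrt{k_i/k_{i'}}\,(\alpha_i^2k_i+\alpha_{i'}^2k_{i'})$ for $i<i'$. Now \eqref{eq_reach} gives
\[
\varepsilon_q\tau_{k_q}\geq\frac\theta4+\frac{W_q}{32A}.
\]
Consequently,
\begin{align*}
\sum_q\frac1{\varepsilon_q^2k_q}&=\sum_q\frac{W_q-W_{q-1}}{(\varepsilon_q\tau_{k_q})^2}\\
&\leq\int_0^\infty\Big(\frac\theta4+\frac W{32A}\Big)^{-2}dW=\frac{128A}\theta .
\end{align*}
This proves \eqref{eq_pathwise}, and hence \eqref{eq_main} with $C=32M_0^2(1+384A)$.

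(b) Take $M=1$. Put $s_j=2^{j+1}\theta/N_j$ and $\gamma_k=\max\{s_j:N_j\geq k\}$, where $\max\emptyset=0$. Then
\[
\sum_k\gamma_k^2\leq\sum_jN_js_j^2\leq2\theta,\qquad\tau_{N_j}\geq N_js_j=2^{j+1}\theta .
\]
By \eqref{eq_classical}, the error after $N_j$ iterations is at most $2^{-j}$.
\end{proof}

Asking for the same multiple of $N^{-1/2}$ at all times gives the best rate that holds uniformly in $N$.

\begin{corollary}\label{cor_rate}
Let $n$ be sufficiently large and let $(\log n)^4\leq T\leq\exp(n^{1/27})$. Then
\[
\inf_{\mathrm{rules}}\ \max_{1\leq N\leq T}\sqrt N\,\Err(N)\asymp M\sqrt{\log n\,\log T},
\]
where the rules may depend on $T$.
\end{corollary}

\begin{proof}
For the upper bound take $\gamma_k=M^{-1}\sqrt{\theta/(k(1+\log T))}$ in \eqref{eq_classical}.

For the lower bound, let $R$ be the larger of $1$ and $\max_{N\leq T}\sqrt N\Err(N)/M$. We may assume that $R^2\leq\theta\log T$. Put $J=\lfloor\frac14\log_2T\rfloor$. For large $n$ we have $J\geq J_0$, $n\geq J^{26}$ and $|\mathcal J|\geq J/2$. For $j\leq J$,
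\[
\lceil R^24^j\rceil\leq2R^24^j\leq2T^{3/4}\log T\leq T,
\]
and therefore $N(2^{-j})\leq2R^24^j$. Now \eqref{eq_main} gives $R^2\geq J\theta/(4C)$. For large $n$ this exceeds $1$, so $R$ equals the maximum in its definition.
\end{proof}

The largest permitted value of $T$ yields the following statement.

\begin{corollary}\label{cor_dimension}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$, a rule with $\Err(N)\leq RM/\sqrt N$ for every $N\geq1$ must have $R\geq c\,n^{1/54}$.
\end{corollary}

We next consider the usual time-varying steps
\begin{equation}\label{eq_steps}
\gamma_k=\frac{\alpha}{M\sqrt k},\qquad1\leq\alpha\leq\sqrt{\log n}.
\end{equation}
The value $\alpha=\sqrt2$ is the one studied in \cite{ASAA}. For these steps the classical bound is tight at each individual $N$.

\begin{corollary}\label{cor_steps}
Let $n$ be sufficiently large and let $(\log n)^4\leq N\leq\exp(n^{1/27})$. With the steps \eqref{eq_steps} and any choice of the output,
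\[
\Err(N)\geq\frac{cM}{\sqrt N}\Big(\frac{\log n}\alpha+\alpha\log N\Big),
\]
where $c>0$ is an absolute constant. The output $\tilde x^N$ attains this order.
\end{corollary}

\begin{proof}
The last assertion follows from \eqref{eq_classical}. For the lower bound take $M=M_0$, $J=\lceil\log_2N\rceil$ and $\mathcal E=\{\varepsilon\}$, where
\[
\varepsilon=c'\,\frac{\theta+\alpha^2\log N}{\alpha\sqrt N},\qquad c'=\frac1{100AM_0^2}.
\]
For large $n$ we have $n\geq J^{26}$ and $2^{-J}\leq\varepsilon\leq N^{-1/4}\leq J^{-290}$. Suppose that $\varepsilon$ is reached after $k<N$ steps. Since $\tau_k\leq2\alpha\sqrt k$,
\begin{equation}\label{eq_time}
\varepsilon\tau_k\leq2c'(\theta+\alpha^2\log N)\sqrt{k/N}.
\end{equation}
By \eqref{eq_reach}, the left side is at least $\theta/4$. As $\alpha^2\leq\theta$, it follows that $k\geq N^{3/4}$.

On each interval $(2^{i-1},2^i]$ contained in $[N^{1/2},N^{3/4}]$, put $\lambda_s=\gamma_{2^i}/(2A)$, and put $\lambda_s=0$ elsewhere. This sequence is admissible with $2J$ pieces. There are at least $\frac14\log N$ such intervals, and each contributes at least $\alpha^2/(8AM_0^2)$ to the sum in \eqref{eq_reach}. Hence
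\[
\varepsilon\tau_k\geq\frac\theta4+\frac{\alpha^2\log N}{32AM_0^2},
\]
which contradicts \eqref{eq_time}. Lemma \ref{lem_reach}(a) now gives $\Err(N)\geq\varepsilon/2$.
\end{proof}

\begin{remark}
Under their boundedness condition, Corollaries 3.3 and 3.4 of \cite{ASAA} give the error $O(M(1+\theta)/\sqrt N)$ for $\alpha=\sqrt2$ and a fixed weighting exponent. Corollary \ref{cor_steps}, with $\log N$ much larger than $\log n$, shows that the condition cannot be dropped, whatever weights are used. Corollary \ref{cor_dimension} shows that adaptive steps cannot replace it.
\end{remark}

\begin{remark}
Knowledge of either $N$ or $f^*$ removes the loss. For known $N$ one uses a constant step in \eqref{eq_classical}. For known $f^*$, the step $\gamma_k=(f(x^k)-f^*)/M^2$ of Polyak type \cite{Polyak} decreases $V_\psi(x^*,x^k)$ by at least $(f(x^k)-f^*)^2/(2M^2)$. The best iterate then has error at most $M\sqrt{2\log n/N}$ for every $N$. When neither is known, the fixed-horizon rate requires a change of the update itself, such as a restart or the methods of \cite{Nesterov,FHPF}.
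\end{remark}

\begin{remark}
The lower bounds also hold for the von Neumann entropy on positive semidefinite $n\times n$ matrices of unit trace. Indeed, if $f$ is applied to the diagonal of the matrix, then all subgradients are diagonal, and the iterates started at $I/n$ are those of Algorithm \ref{alg_md}.
\end{remark}

\begin{remark}
The results above determine the rate up to $\exp(n^{1/27})$ iterations. They do not decide whether, for fixed $n$ and $N\to\infty$, some rule has the rate $O(N^{-1/2})$ with a constant depending on $n$. By Corollary \ref{cor_dimension}, such a constant would have to grow at least as a power of $n$.
\end{remark}

\end{document}
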